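\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib,fullpage}
\providecommand{\keywords}[1]{{\small\textbf{\textit{Keywords---}} #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\Opt}{\widehat{\mathsf{Opt}}_n}
\newcommand{\PI}{\widehat{\mathsf{PI}}}
\DeclareMathOperator{\tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Coverage of the Universal Prediction Band\\ via a Gaussian Change of Measure}
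\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coverage guarantee for Liang's semi-definite prediction band. The proof reads the solution of the program as an increase in the covariance of a Gaussian process, and then uses only the inequalities of Markov, Jensen and Chebyshev. It needs one of the three original assumptions, has explicit constants, and removes a logarithmic factor. The original theorem also asserts that the objective value is polylogarithmic in the sample size. We show that this second assertion is false as stated, and prove it under the additional condition that the original argument uses implicitly.
\end{abstract}

\keywords{Prediction band, semi-definite programming, sum-of-squares, PAC-Bayes.}

\section{Introduction}

A prediction band that contains every training point need not contain the next one. \citet{liang} showed that it does, with high probability and after a slight widening, when its squared half-width is a kernel sum of squares of small trace. His proof goes through empirical process theory. It uses a hinge surrogate, dyadic peeling of the trace, McDiarmid's inequality, symmetrization, contraction, a truncated matrix Bernstein inequality, and conditioning on a quantile region. This paper replaces that chain by one change of measure.

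\subsection{The Semi-definite Program and Its Prediction Band}
\label{sec:sdp}

Let $z_i=(x_i,y_i)$, $1\le i\le n$, be i.i.d.\ from a law $\cP$ on $\cX\times\R$, and let $(\bx,\by)$ be a fresh draw. Let $K$ be a continuous positive-definite kernel with reproducing kernel Hilbert space $\Hil$ and feature map $\phi_x$. Like \citet{liang}, who expands $\phi_x$ in a countable basis, we take $\Hil$ separable. This is automatic when $\cX$ is separable. Write $\bK=(K(x_i,x_j))_{i,j}$ and $\sK_x=(K(x,x_i))_{i}$. The program is
\begin{equation}\label{eq:sdp}
\Opt:=\min\big\{\tr(\bK\bB)~:~\bB\succeq0,~~\langle\sK_{x_i},\bB\sK_{x_i}\rangle\ge y_i^2\ \text{ for all } i\big\}.
\end{equation}
Any minimizer $\widehat\bB$ defines the band
\[
\PI(x,\delta):=\Big[\pm\sqrt{(1+\delta)\,\widehat\sv(x)}\Big],\qquad \widehat\sv(x):=\langle\sK_x,\widehat\bB\sK_x\rangle .
\]
A band around a fixed predictor is obtained by letting $y$ denote its residual.

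It is convenient to pass to operators, as in \citet{marteau} and \citet{liang}. For a finite-rank operator $\bA\succeq0$ on $\Hil$, put $\sv_\bA(x):=\langle\phi_x,\bA\phi_x\rangle$. Call $\bA$ \emph{feasible} if $\sv_\bA(x_i)\ge y_i^2$ for all $i$. Expanding inner products shows that
\begin{equation}\label{eq:Ahat}
\widehat\bA:=\sum_{i,j}\widehat\bB_{ij}\,\phi_{x_i}\otimes\phi_{x_j}\quad\text{is feasible, with}\quad \sv_{\widehat\bA}=\widehat\sv\quad\text{and}\quad\tr\widehat\bA=\Opt .
\end{equation}
Conversely, $\Opt\le\tr\bA$ for every feasible $\bA$. To see this, write $\bA=\sum_l h_l\otimes h_l$, and let $\sum_i b_{li}\phi_{x_i}$ be the projection of $h_l$ onto the span of the $\phi_{x_i}$. Then $\bB=\sum_l b_lb_l^\top$ satisfies the constraints of \eqref{eq:sdp}, and $\tr(\bK\bB)\le\sum_l\|h_l\|^2=\tr\bA$.

Theorem~1 of \citet{liang} asserts that, under assumptions \textsf{[S1]}--\textsf{[S3]} recalled in Section~\ref{sec:theory}, for each $\delta\in(0,1]$ and with probability at least $1-n^{-10}$ over the sample,
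\begin{align}
\cP\big[\by\notin\PI(\bx,\delta)\big]&\le\delta^{-1}(\Opt\vee1)\sqrt{\rC_{\tau,\xi,\eta,\omega}\log(n)/n},\label{eq:claim1}\\
\Opt&\le[\log n]^{\mathrm c_\omega}.\label{eq:claim2}
\end{align}
We prove the coverage guarantee \eqref{eq:claim1} in a stronger form. The estimate \eqref{eq:claim2} cannot be proved in the stated generality, as the next example shows.

\subsection{An Illustration}

Take $K(x,x')=(1-|x-x'|)_+$ on $\R$. Let $\bx$ be a positive integer with $\cP[\bx=j]\propto j^{-\tau}$, and let $\by$ be an independent random sign. All of \textsf{[S1]}--\textsf{[S3]} hold. The features of distinct integers are orthonormal, so every distinct observed covariate costs one unit of trace. Thus $\Opt$ is the number of distinct covariates in the sample, which grows like $n^{1/\tau}$. Proposition~\ref{prop:counter} gives the details.

The gap in the original argument lies in its objective value estimate (Proposition~5 of the arXiv version). That proof takes for granted a finite-rank operator that retains half of $\|\phi_{x_i}\|^2$ at every sample point, and treats its rank as a constant. We state this as a separate assumption, \textsf{[S4]}.

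\subsection{Sum-of-Squares and Gaussian Covariance}

The sum of squares $\sv_\bA$ is a variance. If white noise on $\Hil$ has its covariance raised from $\bI$ to $\bI+\bA$, then its variance in the direction $\phi_x$ rises from $K(x,x)$ to $K(x,x)+\sv_\bA(x)$. The relative entropy of this change is
\[
\tfrac12\big(\tr\bA-\log\det(\bI+\bA)\big)\le\tfrac12\tr\bA .
\]
So the objective of \eqref{eq:sdp} bounds the cost of moving from one fixed Gaussian law to a law that encodes the fitted band. No dimension enters this cost, and no bound on $\tr\bA$ is needed in advance. This is why truncation and peeling disappear.

\subsection{Literature Review}

\paragraph{Sum-of-Squares Prediction Bands}
The only earlier proof of \eqref{eq:claim1} that we know is Liang's. \citet[Theorem~3.5]{fan} bound the miscoverage of related bands, widened additively, by a Rademacher complexity. \citet{allain25,allain26} obtain marginal coverage for variants of \eqref{eq:sdp} by conformal calibration on held-out data. One could shorten Liang's proof by bounding the operator norm by the Hilbert--Schmidt norm, as for the kernel classes of \citet{bartlett}. That would remove the matrix Bernstein step, but leave concentration, symmetrization, contraction and peeling in place. We keep two ideas from \citet{liang}. Our use of \textsf{[S2]} is a condensed form of his quantile argument, and our bound on $\Opt$ under \textsf{[S4]} is his argument with the hypothesis made explicit.

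\paragraph{Margins and PAC-Bayes}
Applying Markov's inequality under a prior and Jensen's inequality under a posterior is the PAC-Bayesian method \citep{mcallester99,catoni07}. \citet{langford} and \citet{mcallester03} derive margin bounds in this way by shifting the mean of a Gaussian. \citet{catoni16} applies mean shifts to quadratic forms, where an offset like our $K(x,x)$ also appears. Approximating a predictor by an average of independent draws is a device used by \citet{schapire}. What we add is the choice of posterior: we keep the mean at zero and put the fitted operator in the covariance. No result from these papers is assumed below.

\section{Theory for Coverage}
\label{sec:theory}

The first three assumptions are those of \citet{liang}, with $\rC>0$ a fixed constant.
\begin{itemize}
\item[\textsf{[S1]}] $\sup_xK(x,x)\le\rC$, and the integral operator $\mathcal T=\E[\phi_\bx\otimes\phi_\bx]$ has eigenvalues $\lambda_j\le\rC j^{-\tau}$ for some $\tau>1$.
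\item[\textsf{[S2]}] For some $\eta\in(0,1)$ and $\xi>0$, we have $\cP[\by^2>\xi K(x,x)\mid\bx=x]>\eta$ for every $x$.
\item[\textsf{[S3]}] For some $\omega>0$, we have $\cP[\by^2>tK(\bx,\bx)]<\exp(-\rC t^\omega)$ for every $t\ge1$.
\item[\textsf{[S4]}] Some orthogonal projection $\bP$ of finite rank $r$ satisfies $2\|\bP\phi_\bx\|^2\ge K(\bx,\bx)$ almost surely.
\end{itemize}

\paragraph{Discussion of Assumptions}
Coverage needs only \textsf{[S2]}. Assumption \textsf{[S4]} holds when $\Hil$ is finite-dimensional. It also holds when $\cX$ is compact and $K(x,x)>0$ everywhere. In that case the unit vectors $\phi_x/\|\phi_x\|$ form a compact set, and one projects onto the span of a finite $2^{-1/2}$-net.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\delta\in(0,1]$.
\begin{itemize}
\item[(a)] Under \textsf{[S2]}, with probability at least $1-n^{-11}$,
\begin{equation}\label{eq:main}
\cP\big[\by\notin\PI(\bx,\delta)\big]\le\frac{406+2\,\Opt/\xi}{\eta\,\delta\sqrt n}.
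\end{equation}
\item[(b)] Under \textsf{[S3]} and \textsf{[S4]}, with probability at least $1-n^{-11}$,
\[
\Opt\le2r\,t_n,\qquad\text{where}\quad t_n:=1\vee\big(12\log(n)/\rC\big)^{1/\omega}.
\]
\end{itemize}
\end{theorem}

\subsection{What the Theorem Gives}

\paragraph{Coverage}
Since $2\log n\ge1$, part (a) implies \eqref{eq:claim1} with the constant $2\eta^{-2}(406+2/\xi)^2$, which involves neither $\tau$ nor $\omega$. It holds for all minimizers of \eqref{eq:sdp} at once. For $n=1$ the original claim is empty.

\paragraph{Objective Value}
Under \textsf{[S4]}, part (b) implies \eqref{eq:claim2} for all $n\ge3$ with an exponent depending on $(\omega,\rC,r)$, and for all large $n$ with exponent $1+1/\omega$. The two parts then hold together with probability at least $1-2n^{-11}\ge1-n^{-10}$. Without \textsf{[S4]}, for kernels whose diagonal is bounded away from zero, the worst-case growth of $\Opt$ is $n^{1/\tau}$ up to logarithms (Propositions~\ref{prop:counter} and~\ref{prop:growth}).

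\paragraph{A Faster Rate}
Replacing Chebyshev's inequality by Chernoff's in the same proof bounds the miscoverage by a constant times $\delta^{-2}(\Opt\vee1)\log(n)/n$ (Proposition~\ref{prop:fast}). For fixed $\delta$, Proposition~\ref{prop:counter} shows that this is sharp up to the logarithm.

\subsection{Intuition and Proof}

A set of sizable probability, chosen without seeing the data, is exponentially unlikely to avoid the sample. We build such a set from Gaussian noise. When the covariance of the noise is raised by a feasible $\bA$, the set nearly avoids the sample, yet it contains most of the points that the band misses. Raising the covariance is cheap, so those points must have small probability. The following lemma makes this precise, with no assumption on $\cP$.

\begin{lemma}\label{lem:key}
Fix $\xi,t>0$, $\delta\in(0,1]$ and an integer $k\ge1$. Let $U\sim\chi^2_k/k$ and $p:=\PP[|U-1|\ge\delta/8]$. With probability at least $1-e^{-t}$, every feasible $\bA$ satisfies
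\[
\cP\Big[\by^2>\max\big\{(1+\delta)\sv_\bA(\bx),\ \xi K(\bx,\bx)\big\}\Big]\le3p+\frac{k\tr(\bA)/\xi+2t}{n}.
\]
\end{lemma}

\begin{proof}
Dividing $y^2$ and $\bA$ by $\xi$, we may assume $\xi=1$. Put $s:=\delta/8$.

\emph{A random set.}
Let $(e_j)$ be an orthonormal basis of $\Hil$, and let $\Pi$ be the law of an i.i.d.\ sequence $w=(w_j)$ of $N(0,\bI_k)$ vectors. For $h\in\Hil$ put $W(h):=\sum_j\langle h,e_j\rangle w_j$, and $W(h):=0$ on the null set where the series diverges. This is jointly measurable in $(w,h)$. Under $\Pi$ we have $W(h)\sim N(0,\|h\|^2\bI_k)$, and orthogonal vectors $h$ give independent values. Define
\begin{align*}
R_w&:=\big\{(x,y):\ \tfrac1k|W(\phi_x)|^2<(1-s)\big(K(x,x)+y^2\big)\big\},\\
F(w)&:=\tfrac n2\,\cP(R_w)-\#\{i:z_i\in R_w\}.
\end{align*}
For fixed $w$, the count is binomial with success probability $\rho=\cP(R_w)$. Hence the expectation of $e^{F(w)}$ over the sample is $e^{n\rho/2}\big(1-(1-e^{-1})\rho\big)^n\le1$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-t}$,
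\begin{equation}\label{eq:event}
\E_\Pi\,e^{F}\le e^t .
\end{equation}
This event does not involve $\bA$. Fix a sample in it and a feasible $\bA$. Let $M\subset\cX\times\R$ be the set whose probability we must bound.

\emph{Raising the covariance.}
Write $\bA=\sum_la_l\,u_l\otimes u_l$, a finite sum with orthonormal $u_l$ and $a_l\ge0$. Define $Q$ by
\[
\frac{dQ}{d\Pi}=L:=\prod_l(1+a_l)^{-k/2}\exp\Big(\frac{a_l\,|W(u_l)|^2}{2(1+a_l)}\Big).
\]
The $l$-th factor is the density of $N(0,(1+a_l)\bI_k)$ relative to $N(0,\bI_k)$, evaluated at $W(u_l)$. So under $Q$ the $W(u_l)$ are independent with laws $N(0,(1+a_l)\bI_k)$. For $h$ orthogonal to all $u_l$, the vector $W(h)$ keeps its law and stays independent of them. Decomposing $\phi_x$ along the $u_l$ and their orthogonal complement gives
\begin{equation}\label{eq:law}
W(\phi_x)\sim N\big(0,(K(x,x)+\sv_\bA(x))\bI_k\big)\quad\text{under }Q .
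\end{equation}
Moreover,
\begin{equation}\label{eq:kl}
\E_Q\log L=\frac k2\sum_l\big(a_l-\log(1+a_l)\big)\le\frac k2\tr\bA .
\end{equation}

\emph{Separating $M$ from the sample.}
Fix $z=(x,y)$, and abbreviate $K=K(x,x)$ and $\sv=\sv_\bA(x)$. By \eqref{eq:law},
\[
Q[z\in R_w]=\PP\big[\,U\,(K+\sv)<(1-s)(K+y^2)\,\big].
\]
At a sample point $\sv\ge y^2$, so this event forces $U<1-s$ and has probability at most $p$. At a point of $M$,
\[
y^2-\sv\ge\frac{\delta}{1+\delta}\,y^2\ge4s\,y^2\ge2s\,(K+y^2)>0,
\]
so $K+\sv\le(1-2s)(K+y^2)$. As $(1+s)(1-2s)<1-s$, the event then holds whenever $U\le1+s$, and has probability at least $1-p$. Integrating over $M$ and summing over the sample,
\begin{equation}\label{eq:lower}
\E_QF\ge\tfrac n2\big(\cP(M)-p\big)-np .
\end{equation}

\emph{Conclusion.}
By Jensen's inequality and \eqref{eq:event},
\[
\E_QF-\E_Q\log L\le\log\E_Q\big[e^F/L\big]=\log\E_\Pi\,e^F\le t .
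\]
Inserting \eqref{eq:kl} and \eqref{eq:lower} gives $\cP(M)\le3p+(k\tr\bA+2t)/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Given the sample and $\bx=x$, the events $\{\by^2>(1+\delta)\widehat\sv(x)\}$ and $\{\by^2>\xi K(x,x)\}$ are nested. The probability of their intersection is therefore the smaller of their probabilities. By \textsf{[S2]}, this is at least $\eta$ times the probability of the first. Integrate over $x$, and apply Lemma~\ref{lem:key} to the operator \eqref{eq:Ahat} with $t=11\log n$. With probability at least $1-n^{-11}$,
\begin{equation}\label{eq:master}
\eta\,\cP\big[\by\notin\PI(\bx,\delta)\big]\le3p+\frac{k\,\Opt/\xi+22\log n}{n}.
\end{equation}
Since $U$ has mean $1$ and variance $2/k$, Chebyshev's inequality gives $p\le128/(k\delta^2)$. Take $k=\lceil\sqrt n/\delta\rceil\le2\sqrt n/\delta$ and use $\log n\le\sqrt n$. The right side of \eqref{eq:master} is then at most $(384+2\,\Opt/\xi+22)/(\delta\sqrt n)$, which proves \eqref{eq:main}.

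(b) By \textsf{[S3]} and a union bound, with probability at least $1-n^{-11}$,
\begin{equation}\label{eq:envelope}
y_i^2\le t_nK(x_i,x_i)\quad\text{for all }i .
\end{equation}
By \textsf{[S4]}, the operator $2t_n\bP$ is then almost surely feasible, and its trace is $2rt_n$.
\end{proof}

\section{Summary}

The trace minimized by the program \eqref{eq:sdp} bounds a relative entropy between two Gaussian laws. This observation yields Liang's coverage guarantee from three elementary inequalities, with no condition on the spectrum of the kernel or the upper tail of the response. Those conditions matter only for the size of the objective value. They do not make it polylogarithmic by themselves, but \textsf{[S3]} and \textsf{[S4]} together do.

\appendix
\section{Appendix}

\subsection{Remaining Propositions}

The proof of Theorem~\ref{thm:main} uses none of the following. The first proposition refutes \eqref{eq:claim2}. Its estimates are classical for the infinite urn model \citep{karlin}, and we include their proofs.

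\begin{proposition}[Counterexample]\label{prop:counter}
Fix $\tau>1$ and put $\zeta:=\sum_{j\ge1}j^{-\tau}$. Let $\cX=\R$ and $K(x,x')=(1-|x-x'|)_+$. Let $\cP[\bx=j]=p_j:=j^{-\tau}/\zeta$ for $j\ge1$, and let $\by$ be an independent random sign. Then \textsf{[S1]}--\textsf{[S3]} hold, but for every $n\ge2$, with probability at least $1-1/n$,
\[
\Opt\ge J:=\Big\lfloor\Big(\frac{n}{2\zeta\log n}\Big)^{1/\tau}\Big\rfloor .
\]
Moreover, there are $c_\tau,C_\tau>0$ such that, for every $\delta\in(0,1]$,
\[
\E\,\Opt\le C_\tau n^{1/\tau}\qquad\text{and}\qquad\E\,\cP\big[\by\notin\PI(\bx,\delta)\big]\ge c_\tau n^{1/\tau-1}.
\]
\end{proposition}

\begin{proof}
The kernel is continuous. It is positive definite because it is the $L^2$ inner product of the indicators of $[x,x+1]$ and $[x',x'+1]$. The vectors $\phi_1,\phi_2,\dots$ are orthonormal, so the nonzero eigenvalues of $\mathcal T$ are $p_j\le j^{-\tau}$. Since $\by^2=K(\bx,\bx)=1$, the three assumptions hold with $\rC=1$, $\xi=\eta=1/2$ and any $\omega$. For another value of $\rC$, multiply $K$ and $\by^2$ by $\rC$, which changes neither $\Opt$ nor the coverage.

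Let $D$ be the set of observed integers. Any feasible $\bA$ has $\tr\bA\ge\sum_{j\in D}\langle\phi_j,\bA\phi_j\rangle\ge|D|$, and $\sum_{j\in D}\phi_j\otimes\phi_j$ attains this value. Thus $\Opt=|D|$. Each $j\le J$ is unobserved with probability at most $e^{-np_j}\le n^{-2}$, and $J\le n$. A union bound proves the first claim.

Next, $\E|D|\le\sum_j\min\{1,np_j\}\le C_\tau n^{1/\tau}$. An unobserved integer $j$ has $\sK_j=0$, so the band there is $\{0\}$. The expected miscoverage is therefore at least
\[
\sum_jp_j(1-p_j)^n\ge\frac12\sum_{j\ge(2n)^{1/\tau}}p_j\ge c_\tau n^{1/\tau-1}.\qedhere
\]
\end{proof}

Compactness of $\cX$ alone does not restore \eqref{eq:claim2}. On $[0,1]$, take continuous bumps $0\le b_j\le1$ with disjoint supports and $b_j(1/j)=1$, and put $K(x,x')=\sum_jj^{-\tau}b_j(x)b_j(x')$. Let $\cP[\bx=1/j]=p_j$. Given $\bx=x$, let $\by^2=K(x,x)$ where this is positive and $\by^2=1$ elsewhere. The three assumptions hold, the features $\phi_{1/j}$ are orthogonal, and $\Opt$ is again the number of distinct covariates.

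\begin{proposition}[Objective value without \textsf{[S4]}]\label{prop:growth}
Assume \textsf{[S1]}, \textsf{[S3]} and $K(x,x)\ge\kappa>0$ for all $x$. For $n\ge2$, with probability at least $1-2n^{-11}$, we have $\Opt\le C'\,t_n\,n^{1/\tau}$, where $C'$ depends only on $(\rC,\tau,\kappa)$.
\end{proposition}

\begin{proof}
Let $\bP$ project onto the leading $r=\lceil n^{1/\tau}\rceil$ eigenvectors of $\mathcal T$, with $\bP=\bI$ if $\dim\Hil<r$. Call $x$ exceptional if $\|(\bI-\bP)\phi_x\|^2>K(x,x)/2$. By Markov's inequality, $\bx$ is exceptional with probability
\[
q\le\frac2\kappa\sum_{j>r}\lambda_j\le\frac{2\rC}{\kappa(\tau-1)}\,n^{1/\tau-1}.
\]
The number $N$ of exceptional sample points satisfies $\E e^N\le e^{2nq}$. Hence $N\le2nq+11\log n$ with probability at least $1-n^{-11}$. On the event \eqref{eq:envelope}, the operator
\[
t_n\Big(2\bP+\sum_{i:\ x_i\text{ exceptional}}\frac{\phi_{x_i}\otimes\phi_{x_i}}{K(x_i,x_i)}\Big)
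\]
is feasible and has trace at most $t_n(2r+N)$. The claim follows, since $\log n\le\tau n^{1/\tau}$.
\end{proof}

\begin{proposition}[Faster rate]\label{prop:fast}
Assume \textsf{[S2]}. For $n\ge2$ and $\delta\in(0,1]$, with probability at least $1-n^{-11}$,
\[
\cP\big[\by\notin\PI(\bx,\delta)\big]\le\Big(34+\frac{514\,\Opt}{\xi\delta^2}\Big)\frac{\log n}{\eta\,n}.
\]
\end{proposition}

\begin{proof}
For $U\sim\chi_k^2/k$ and $0<s<1$, we have $\PP[|U-1|\ge s]\le2e^{-ks^2/8}$ \citep[Example~2.11]{wainwright}. In \eqref{eq:master} take $k=\lceil512\,\delta^{-2}\log n\rceil\le514\,\delta^{-2}\log n$. Then $3p\le6/n\le12\log(n)/n$, and the bound follows.
\end{proof}

\end{document}
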